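# Approximate Global Solution in Nearly Linear Time of Trust Region Problems with a Fixed Number of Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize a quadratic function over a ball in $R^n$ subject to $m$ quadratic equations or inequalities, with no convexity assumption or constraint qualification. For fixed $m$ and normalized data, a randomized algorithm finds a point that is feasible and globally optimal up to an additive error $\varepsilon$. It uses $\varepsilon^{-(m+1)/2}$ matrix-vector products, up to logarithmic factors, and $n(\varepsilon^{-1}\log n)^{O(m)}$ further real arithmetic operations. Every randomized algorithm needs $\Omega(\varepsilon^{-(m+1)/4}\log n)$ products once $n$ exceeds a power of $1/\varepsilon$. We apply the solver in a non-monotone trust region method for smooth equality constrained problems whose Jacobian has bounded rank deficiency.

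**Keywords:** Trust Region Methods; Equality Constraints; Global Optimum; Krylov Subspaces; Non-monotone

## 1. Introduction

Our starting point is the problem

$$\min_{x\in R^n} f(x)\quad\text{s.t.}\quad h_i(x)=0,\ i=1,\dots,m, \tag{1}$$

with smooth $f$ and $h=(h_1,\dots,h_m)$, and $1\le m\le n$.

Trust region methods for (1) usually work with a linear model of the constraints [2,3,4]. Wu and Zhou [1] combine such a model with the non-monotone acceptance test of [5,6], assuming that the Jacobian has full rank. They are motivated by the Maratos effect, slow progress in curved valleys, and the wish to find a global optimum. A linear model, however, does not see the curvature of the constraints, and it degenerates when the rank drops.

The direct remedy is to keep the second-order terms and to solve the resulting sub-problem globally. After scaling, it reads

$$\min_{\|d\|\le1}\ q_0(d)\quad\text{s.t.}\quad c_i+q_i(d)=0,\ i=1,\dots,m, \tag{2}$$

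where

$$q_i(d)=g_i^Td+\tfrac12d^TB_id,\qquad B_i=B_i^T,\quad \|B_i\|\le1,\quad\|g_i\|\le1. \tag{3}$$

Any of the equations may be replaced by an inequality. Let $v^*$ be the optimal value, with $v^*=+\infty$ if (2) is infeasible. An *$\varepsilon$-solution* is a point of the unit ball that violates each constraint by at most $\varepsilon$ and has $q_0\le v^*+\varepsilon$.

The obstacle is the cost. Nearly linear time algorithms are known for the classical sub-problem [7] and for a single general quadratic constraint [8,9]. They rely on hidden convexity. This fails already for the Celis–Dennis–Tapia (CDT) problem, which has one constraint besides the ball [2,10], and stronger relaxations of that problem are still being developed [11]. An eigenvalue method solves it in about $n^6$ operations [12]. For any fixed $m$, polynomial algorithms come from real algebraic geometry [13,14,15], with $n^{O(m)}$ operations in [14]. To our knowledge, no algorithm for general $m$ has had a power of $n$ independent of $m$, even for constant $\varepsilon$.

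We prove three results.

* An $\varepsilon$-solution of (2) can be found with high probability in time nearly linear in the input size, for fixed $m$ and $\varepsilon$ (Theorems 1 and 2). The time remains polynomial for $m=O(\log n/\log\log n)$. Unlike in [15], the dependence on $1/\varepsilon$ is polynomial rather than logarithmic.
* For methods based on matrix-vector products in high dimension, the exponent of $1/\varepsilon$ must grow linearly with $m$. Ours is within a factor of two of the best possible (Theorem 3).
* For (1), under boundedness assumptions, a non-monotone trust region method reaches an approximate second-order minimizer of $f+\sigma\|h\|$. The exponent in its cost depends on the number of small singular values of the Jacobian and not on $m$ (Theorem 4).

The main step is to show that, despite the duality gap, an $\varepsilon$-solution is obtained by applying a Chebyshev polynomial of one homogenized Lagrangian matrix to a combination of $O(m)$ random vectors. The right multiplier is a fixed point, and it need not maximize the dual function.

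The fixed point lemma is the Gale–Nikaido–Debreu lemma of equilibrium theory [16]. Chebyshev filtering of random vectors is classical [17], and our Krylov space is the one used in parametric model reduction [18]. The idea of studying quadratic systems through the topology of eigenspaces over the multiplier set is due to Agrachev; see [19]. The lower bound extends the spiked matrix approach of [20] to several matrices, by means of a new inequality (Lemma 6).

Section 2 states the algorithms, Section 3 contains the proofs, and Section 4 lists what remains open.

## 2. Algorithm

A *product* is one multiplication of a vector by one of the matrices $B_i$. Other work is counted in exact real operations, including comparisons, square roots and Gaussian samples. We write $T_D$ for the Chebyshev polynomial of degree $D$.

The first algorithm approximates the whole joint range of $r$ functions $q_1,\dots,q_r$ of the form (3). Given an accuracy $\varepsilon\in(0,\frac12]$ and a failure probability $p\in(0,\frac12]$, put

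$$s=2r+1,\quad \delta=\frac{\varepsilon}{110},\quad p_0=p\Big(\frac\varepsilon9\Big)^r,\quad D=\Big\lceil \frac5{\sqrt\delta}\ln\frac{10(n+1)s}{p_0\delta}\Big\rceil. \tag{4}$$

The grid $\mathcal Y=(\frac\varepsilon2\mathbb Z)^r\cap[-2,2]^r$ has at most $(9/\varepsilon)^r$ points. For $y\in\mathcal Y$ and $u=(t,w)\in R\times R^n$, let

$$\hat q_i(u)=\tfrac12w^TB_iw+t\,g_i^Tw-y_it^2 .$$

Define symmetric matrices $M_1,\dots,M_s$, which depend on $y$, by

$$u^TM_iu=\tfrac14\big(\hat q_i(u)-\tfrac\varepsilon4t^2\big),\quad u^TM_{r+i}u=\tfrac14\big(-\hat q_i(u)-\tfrac\varepsilon4t^2\big),\quad u^TM_su=\|w\|^2-t^2 \tag{5}$$

for $1\le i\le r$. All have norm at most one.

Let $\Theta$ be the probability simplex in $R^s$ and $M(\theta)=\sum_j\theta_jM_j$. For $G\in R^{(n+1)\times2s}$ and $z\in R^{2s}$, set

$$u(\theta,z)=T_D\big((1+2\delta)I-M(\theta)\big)Gz. \tag{6}$$

We use the following polynomial system, in which $u=u(\theta,z)$. It has only $3s$ unknowns:

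$$\theta\in\Theta,\quad\|z\|^2\le1,\quad \|u\|^2\ge\|G\|_F^2,\quad u^TM_ju\le3\delta\|u\|^2\ \ (1\le j\le s). \tag{7}$$

**Algorithm 1**

*Step 1.* Draw $G$ with independent standard normal entries. Let $G'$ consist of its last $n$ rows, and put $Z_0=[g_1,\dots,g_r,G']$.

*Step 2.* For the multi-indices $\alpha\in\mathbb N^r$ with $1\le|\alpha|\le D$, form

$$Z_\alpha=\sum_{i:\,\alpha_i>0}B_iZ_{\alpha-e_i}.$$

Store $B_iZ_\alpha$ for all $i$ and all $|\alpha|\le D$. Let $\mathcal K$ be the span of the columns of all $Z_\alpha$.

*Step 3.* For each $y\in\mathcal Y$, decide whether (7) is solvable. If so, bisect $[-1,1]^{3s}$ until a box that contains a solution has all sides at most $\delta/(12s\,9^D)$. Let $(t,w)$ be the value of (6) at its centre, and put $d_y=(w/t)/\max\{1,\|w/t\|\}$.

*Step 4.* Return the points $d_y$ and their values $q_i(d_y)$.

We now turn to (1). Fix $\sigma>0$ and let $\Phi=f+\sigma\|h\|$ and $A=\nabla h\in R^{n\times m}$. A subscript $k$ denotes evaluation at $x_k$. The constants $b,\gamma,\kappa$ come from (H2) and (H3) below.

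Let $C_k\in R^{m\times\kappa}$ contain orthonormal right singular vectors of $A_k$ for its $\kappa$ smallest singular values. Let $A_k^+$ be the Moore–Penrose inverse of $(I-C_kC_k^T)A_k^T$, and put

$$Q_k(d)=\big(d^T\nabla^2h_i(x_k)d\big)_{i\le m},\qquad \lambda_k=(A_k^+)^T\nabla f_k,\qquad W_k=\nabla^2f_k-\sum_i\lambda_{k,i}\nabla^2h_i(x_k).$$

A second-order correction [21] handles the well-conditioned combinations of the constraints, and the other $\kappa$ combinations keep their curvature. The corrected step and the model are

$$\psi_k(d)=d-\tfrac12A_k^+Q_k(d),$$

$$\phi_k(d)=f_k+\nabla f_k^Td+\tfrac12d^TW_kd+\sigma\big\|h_k+A_k^Td+\tfrac12C_kC_k^TQ_k(d)\big\|. \tag{8}$$

As in [1,6], the reference value is

$$\bar R_k=\eta_k\max_{0\le j\le\min\{k,N\}}\Phi_{k-j}+(1-\eta_k)\Phi_k,\qquad\eta_k\in[0,1].$$

**Algorithm 2**

*Step 1.* Choose $x_0$, an integer $N\ge0$, $\mu\in(0,1)$ and $p\in(0,\frac12]$. Put $\Delta_0=\min\{1,\gamma/b\}$, choose $\tau\in(0,\Delta_0/2]$, and set $k=0$.

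*Step 2.* Use Algorithm 1, with failure probability $p/(2(k+1)^2)$, to find $d_k$ that minimizes $\phi_k$ on $\|d\|\le\Delta_k$ to within $\Delta_k^3$. Put $Pred_k=\Phi_k-\phi_k(d_k)$.

*Step 3.* If $Pred_k\le\tau\Delta_k^2$ and $\Delta_k\le\tau$, stop.

*Step 4.* If $Pred_k>\tau\Delta_k^2$ and $\bar R_k-\Phi(x_k+\psi_k(d_k))\ge\mu\,Pred_k$, set $x_{k+1}=x_k+\psi_k(d_k)$ and $\Delta_{k+1}=\min\{2\Delta_k,\Delta_0\}$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/2$. Increase $k$ and go to Step 2.

## 3. Convergence Analysis

**Assumptions**

(H1) The quadratic functions are normalized as in (3).

(H2) $\Phi$ is bounded below. At all points within distance 2 of the level set $\{\Phi\le\Phi_0\}$, the maps $f,h$ are $C^3$. There, $h$ and the first three derivatives of $f$ and $h$ are bounded by $b\ge1$ in the Euclidean operator norms.

(H3) At each point of that level set, at most $\kappa$ of the $m$ singular values of $A(x)$ are smaller than $\gamma>0$.

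Theorems 1–3 use only (H1), and Theorem 4 uses (H2) and (H3). The case $\kappa=0$ is the rank assumption of [1], while $\kappa=m$ imposes nothing.

The first four lemmas concern Algorithm 1.

**Lemma 1** (see [16])**.** Let $F:\Theta\to R^s$ be continuous with $\theta^TF(\theta)\le0$ for all $\theta$. Then $F(\theta)\le0$ componentwise for some $\theta$.

*Proof.* Let $F^+$ be the positive part of $F$ and $\Sigma=\sum_jF_j^+$. By Brouwer's theorem, the map $\theta\mapsto(\theta+F^+)/(1+\Sigma)$ has a fixed point. There $F^+=\Sigma\theta$, so $\|F^+\|^2=\Sigma\,\theta^TF\le0$. ∎

Call $y\in\mathcal Y$ *attainable* if some $d$ in the unit ball has $|q_i(d)-y_i|\le\varepsilon/4$ for all $i$. Fix such $y$ and $d$, independently of $G$, and let $u^*=(1,d)/\|(1,d)\|$. Then $u^{*T}M_ju^*\le0$ for all $j$. Define

$$a(\theta)=\big(\delta I-M(\theta)\big)_+u^*,$$

where $X_+$ is the positive semidefinite part of $X$. Since $X_+\succeq X$, we have $u^{*T}a(\theta)\ge\delta$. Hence

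$$\delta\le\|a(\theta)\|\le2\qquad(\theta\in\Theta). \tag{9}$$

**Lemma 2.** Put $\Gamma=\sqrt{4(n+1)s/p_0}$ and $\beta=p_0\delta^2/(24\Gamma\sqrt{n+1})$. With probability at least $1-p_0$, we have $\|G\|_F\le\Gamma$ and $\|G^Ta(\theta)\|\ge\beta$ for all $\theta\in\Theta$.

*Proof.* By Markov's inequality, the bound on $\|G\|_F$ fails with probability at most $p_0/2$.

The map $X\mapsto X_+$ is the projection onto a convex cone in the Frobenius norm, so it is nonexpansive in that norm. Therefore

$$\|a(\theta)-a(\theta')\|\le\sqrt{n+1}\,\|\theta-\theta'\|_1 .$$

Take a net of $\Theta$ of $\ell_1$-radius $\beta/(\Gamma\sqrt{n+1})$, with at most $(3\Gamma\sqrt{n+1}/\beta)^s$ points. For fixed $\theta$, the $2s$ coordinates of $G^Ta(\theta)$ are independent centred normal variables with standard deviation at least $\delta$. Thus $\|G^Ta(\theta)\|\le2\beta$ has probability at most $(2\beta/\delta)^{2s}$. The probability that this happens somewhere on the net is at most

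$$\big(12\Gamma\sqrt{n+1}\,\beta/\delta^2\big)^s=(p_0/2)^s\le p_0/2 .$$

Outside the two bad events, moving from a net point to a point that it covers changes $G^Ta$ by at most $\beta$. ∎

**Lemma 3.** If $y$ is attainable, then (7) is solvable with probability at least $1-p_0$.

*Proof.* Assume the conclusion of Lemma 2. Put

$$z(\theta)=G^Ta(\theta)/(2\Gamma),\qquad u_\theta=u(\theta,z(\theta)).$$

Both are continuous in $\theta$. By (9), $\|z(\theta)\|\le1$ and $\|Gz(\theta)\|\le\Gamma$.

The vector $a(\theta)$ lies in the span of the eigenvectors of $M(\theta)$ with eigenvalues at most $\delta$. So the projection of $Gz(\theta)$ onto this span has norm at least

$$\frac{a^TGz}{\|a\|}=\frac{\|G^Ta\|^2}{2\Gamma\|a\|}\ge\frac{\beta^2}{4\Gamma}.$$

For $t\le\delta$ we have

$$T_D(1+2\delta-t)\ge\tfrac12(1+\sqrt{2\delta})^D\ge\tfrac12e^{D\sqrt\delta}.$$

Moreover, (4) gives

$$e^{D\sqrt\delta}\ge\Big(\frac{10(n+1)s}{p_0\delta}\Big)^5\ge\frac{73728\,(n+1)^3s^2}{p_0^4\,\delta^{9/2}}=\frac{8\Gamma^2}{\beta^2\sqrt\delta}.$$

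It follows that $\|u_\theta\|\ge\Gamma/\sqrt\delta\ge\|G\|_F$.

For $2\delta\le t\le1$ we have $|T_D(1+2\delta-t)|\le1$. Expanding in eigenvectors of $M(\theta)$ and dropping the nonpositive terms, we get

$$u_\theta^T\big(M(\theta)-2\delta I\big)u_\theta\le\|Gz(\theta)\|^2\le\Gamma^2\le\delta\|u_\theta\|^2 .$$

Thus the continuous functions

$$F_j(\theta)=u_\theta^TM_ju_\theta/\|u_\theta\|^2-3\delta$$

satisfy $\theta^TF(\theta)\le0$. For the $\theta$ given by Lemma 1, the pair $(\theta,z(\theta))$ solves (7). ∎

**Lemma 4.** Steps 3 and 4 of Algorithm 1 need no further products.

*Proof.* For $\theta\in R^s$, put $\vartheta_i=(\theta_i-\theta_{r+i})/8$ and $B=\sum_i\vartheta_iB_i$. By (5), the last $n$ coordinates of $M(\theta)(t,w)$ equal $Bw+\theta_sw$ plus a combination of the $g_i$. So the last $n$ coordinates of $M(\theta)^jGz$ lie in the column span of $Z_0,BZ_0,\dots,B^jZ_0$.

By induction, $B^jZ_0=\sum_{|\alpha|=j}\vartheta^\alpha Z_\alpha$. Hence, for $j\le D$, the polynomial $T_j((1+2\delta)I-M(\theta))Gz$ takes its values in $R\times\mathcal K$, and its coefficients lie there too.

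After Step 2, each $B_i$ is known on $\mathcal K$. The Chebyshev recurrence, the coefficients of (7) and the values $q_i(d_y)$ can therefore be computed from stored data. ∎

The next lemma concerns Algorithm 2.

**Lemma 5.** Under (H2) and (H3), there is $L=L(b,\gamma,\sigma)\ge1$ such that the following hold whenever $\Phi_k\le\Phi_0$ and $\Delta\le\Delta_0$.

(a) If $\|d\|\le\Delta$, then $|\Phi(x_k+\psi_k(d))-\phi_k(d)|\le L\Delta^3$.

(b) If $\|e\|\le\Delta/2$, then $\Phi(x_k+e)\ge\min_{\|d\|\le\Delta}\phi_k(d)-L\Delta^3$.

*Proof.* We have $\|A_k^+\|\le1/\gamma$ and $A_k^TA_k^+=I-C_kC_k^T$. In particular,

$$\|\psi_k(d)-d\|\le b\|d\|^2/(2\gamma)\le\|d\|/2 .$$

Taylor's formula gives

$$f(x_k+\psi_k(d))=f_k+\nabla f_k^Td-\tfrac12\lambda_k^TQ_k(d)+\tfrac12d^T\nabla^2f_kd+O(\Delta^3),$$

$$h(x_k+\psi_k(d))=h_k+A_k^Td-\tfrac12(I-C_kC_k^T)Q_k(d)+\tfrac12Q_k(d)+O(\Delta^3),$$

with constants depending only on $b$ and $\gamma$. This proves (a).

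For (b), take $d=e+\frac12A_k^+Q_k(e)$. Then $\|d\|\le\Delta$, and

$$\psi_k(d)-e=\tfrac12A_k^+\big(Q_k(e)-Q_k(d)\big)=O(\Delta^3).$$

Now use (a) and the Lipschitz continuity of $\Phi$, enlarging $L$. ∎

The last two lemmas prepare the lower bound. In them and in Theorem 3, $\delta\in(0,1]$ is a new parameter and $\varrho=1+\delta$. We fix unit vectors $\vartheta_1,\dots,\vartheta_J\in R^m$ with

$$0\le\vartheta_a^T\vartheta_b\le\varrho^{-2}\qquad(a\ne b). \tag{10}$$

Lemma 6 limits how fast one sequence of queries can amplify signals in many of these directions together.

**Lemma 6.** Let $v_1,\dots,v_T$ be orthonormal. Let $\xi_{t,i}$ $(t\le T,\ i\le m)$ be another orthonormal family, with $\xi_{t,i}\perp v_1,\dots,v_t$. Put

$$S_a=\sum_{t,i}\vartheta_{a,i}\,\xi_{t,i}v_t^T .$$

Then each $S_a$ is nilpotent. For every vector $\omega$, at least $4J/5$ indices $a$ satisfy

$$\|(I-\varrho S_a)^{-1}\omega\|\le\frac{6J}\delta\,e^{40\delta T/J}\|\omega\|.$$

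*Proof.* The matrix $S_a$ maps $\{v_1,\dots,v_{t-1}\}^\perp$ into $\{v_1,\dots,v_t\}^\perp$ and vanishes on $\{v_1,\dots,v_T\}^\perp$. So it is nilpotent.

Assume $\|\omega\|=1$. Let $P_t$ be the projection onto the span of $v_1,\dots,v_t$, and put $\zeta_a=(I-\varrho S_a)^{-1}\omega$. For $0\le t\le T$ define

$$F_{ab}(t)=\zeta_a^TP_t\zeta_b,\qquad N_a(t)=9J^2/\delta+4\delta F_{aa}(t),\qquad y_a(t)=(I-P_t)(\omega+\varrho S_aP_t\zeta_a).$$

We have $\zeta_a=\omega+\varrho S_a\zeta_a$, and the range of $S_a(I-P_t)$ is orthogonal to every $v_j$ with $j\le t+1$. Therefore

$$P_t(\omega+\varrho S_aP_t\zeta_a)=P_t\zeta_a,\qquad v_{t+1}^Ty_a(t)=v_{t+1}^T\zeta_a\quad(t<T).$$

Put $d_{ab}=1-\varrho^2\vartheta_a^T\vartheta_b$. Then $0\le d_{ab}\le1$ for $a\ne b$, and $-d_{aa}\le3\delta$. Since $S_a^TS_b=(\vartheta_a^T\vartheta_b)P_T$, expansion gives

$$y_a^Ty_b=-d_{ab}F_{ab}+E_{ab},\qquad |E_{ab}|\le1+2\sqrt{F_{aa}}+2\sqrt{F_{bb}}\le\frac{\sqrt{N_aN_b}}J. \tag{11}$$

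The last inequality uses $2\sqrt{F_{aa}}\le\sqrt{N_a/\delta}$ and $N_a,N_b\ge9J^2/\delta$.

Consider the potential

$$\Psi(t)=\sum_{a\ne b}\frac{d_{ab}F_{ab}(t)^2}{N_a(t)N_b(t)}\ge0,\qquad\Psi(0)=0 .$$

Fix $t<T$, and evaluate all quantities at $t$. Put $\pi_a=v_{t+1}^T\zeta_a$, $w_a=\pi_a/N_a$ and $X_t=\sum_a\pi_a^2/N_a$. Then

$$\Big\|\sum_aw_ay_a\Big\|\ge v_{t+1}^T\sum_aw_ay_a=X_t.$$

By (11) and the Cauchy–Schwarz inequality, $\sum_{a,b}E_{ab}w_aw_b\le X_t$. Also $-\sum_ad_{aa}F_{aa}w_a^2\le X_t$. These three bounds give

$$\sum_{a\ne b}d_{ab}F_{ab}w_aw_b\le2X_t-X_t^2 .$$

The numbers $N_a$ are nondecreasing in $t$, and $F_{ab}$ changes by $\pi_a\pi_b$. Hence

$$\Psi(t+1)-\Psi(t)\le2(2X_t-X_t^2)+X_t^2\le16-4X_t .$$

Summation yields $\sum_tX_t\le4T$, and so

$$\sum_a\ln\frac{N_a(T)}{N_a(0)}\le4\delta\sum_tX_t\le16\delta T .$$

The terms on the left are nonnegative. Thus at least $4J/5$ of them are at most $80\delta T/J$. For these indices the claim follows from

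$$\|\zeta_a\|\le1+2\sqrt{F_{aa}(T)}\le2\sqrt{N_a(T)/\delta}.\qquad∎$$

A GOE matrix of order $\nu$ is a symmetric matrix with density proportional to $\exp(-\nu\|X\|_F^2/4)$. We compare two distributions of $(Y_1,\dots,Y_m)$.

* Under $\mathbb P_0$, the $Y_i$ are independent GOE matrices.
* Under $\mathbb P_1$, we independently draw $a$ uniformly from $\{1,\dots,J\}$ and $\zeta\sim N(0,I_\nu)$, and add $\varrho\,\vartheta_{a,i}\zeta\zeta^T/\nu$ to the $i$th GOE matrix.

Write $Y(\vartheta)=\sum_i\vartheta_iY_i$ and

$$\Lambda=\max_{\|x\|=1}\big\|(x^TY_ix)_{i\le m}\big\|=\max_{\|\vartheta\|=1}\lambda_{\max}(Y(\vartheta)).$$

A *query* $v$ returns all of $Y_1v,\dots,Y_mv$.

**Lemma 7.** Fix $m$, and let $\delta\to0$ with $J\le\delta^{-m}$ and $\nu\ge\delta^{-400(m+1)}$.

(a) With probability $1-o(1)$, all $\|Y_i\|\le4$ under both distributions, $\Lambda\le2+\delta^2/8$ under $\mathbb P_0$, and $\Lambda\ge2+\delta^2/4$ under $\mathbb P_1$.

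(b) For any adaptive algorithm with $T\le J\ln\nu/(800\delta)$ queries, the two distributions of its transcript have total variation distance at most $1/5+o(1)$.

*Proof.* (a) A GOE matrix satisfies $\mathbb P(\lambda_{\max}\ge2+t)\le e^{-\nu t^2/4}$ [22, Theorem II.11]. Together with the concentration of $\|\zeta\|^2/\nu$ at 1, this gives the norm bounds. The maximum of $\lambda_{\max}(Y(\vartheta))$ over a $\delta^2/100$-net of the unit sphere is at least $(1-\delta^2/100)\Lambda$. A union bound with $t=\delta^2/16$ then gives the claim under $\mathbb P_0$.

Under $\mathbb P_1$, we have $Y(\vartheta_a)=X+\varrho\zeta\zeta^T/\nu$, where $X$ is a GOE matrix independent of $\zeta$. In a suitable orthonormal basis starting with $\zeta/\|\zeta\|$, the matrix $X$ is tridiagonal. Its diagonal entries have law $N(0,2/\nu)$, and its $j$th off-diagonal entry has law $\chi_{\nu-j}/\sqrt\nu$ [23].

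Let $l=\lfloor\nu^{1/4}\rfloor$. With probability $1-o(1)$, the leading $l\times l$ block of $Y(\vartheta_a)$ is within $O(\nu^{-1/3})$ of $\varrho e_1e_1^T$ plus the adjacency matrix of a path. The vector $(1,\varrho^{-1},\dots,\varrho^{1-l})$ then has Rayleigh quotient at least

$$\varrho+\varrho^{-1}-\varrho^{1-2l}-O(\nu^{-1/3})\ge2+\delta^2/4 .$$

(b) We may assume that the algorithm is deterministic and that its queries $v_1,\dots,v_T$ are orthonormal. Note that $T\le\nu^{0.01}$. Let $P_t$ be as in Lemma 6, and $P=P_T$. The algorithm observes $\mathcal PY_i$, where

$$\mathcal PX=X-(I-P)X(I-P).$$

Successive queries reveal mutually orthogonal components of each $Y_i$ in the Frobenius inner product. Multiplying the conditional Gaussian densities shows that, given $a$ and $\zeta$, the log-likelihood ratio of the transcript with respect to $\mathbb P_0$ is

$$\frac\varrho2\zeta^T\mathcal PY(\vartheta_a)\zeta-\frac{\varrho^2}{4\nu}\big(\|\zeta\|^4-\|(I-P)\zeta\|^4\big)\ \ge\ \frac\varrho2\zeta^T\mathcal PY(\vartheta_a)\zeta-\frac{\varrho^2\|\zeta\|^2}{2\nu}\|P\zeta\|^2. \tag{12}$$

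Work under $\mathbb P_0$. Given the past, the variables $\xi'_{t,i}=(I-P_t)Y_iv_t$ and $v_t^TY_iv_t$ are independent, with laws $N(0,(I-P_t)/\nu)$ and $N(0,2/\nu)$. Moreover,

$$\mathcal PY_i=\sum_t\big(\xi'_{t,i}v_t^T+v_t\xi_{t,i}'^{\,T}+(v_t^TY_iv_t)v_tv_t^T\big).$$

Let $\xi_{t,i}$ be the normalized component of $\xi'_{t,i}$ orthogonal to $v_1,\dots,v_t$ and to all earlier $\xi'$. At most $(m+1)T$ directions are removed, and they are determined by the past. Gaussian tail bounds show that, with probability $1-o(1)$, all $\|\xi_{t,i}-\xi'_{t,i}\|$ and $|v_t^TY_iv_t|$ are at most $\nu^{-0.4}$. Fix such a transcript.

Let $\Pi$ be the projection onto the span of all $v_t$ and $\xi_{t,i}$, and define $S_a$ as in Lemma 6. The symmetric matrix $\mathcal PY(\vartheta_a)-S_a-S_a^T$ has range in that span and norm at most $\nu^{-1/3}$. Since $S_a^TS_a=P$, the sum of $-\|\zeta\|^2/2$ and the right side of (12) is at least

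$$-\tfrac12\|(I-\varrho S_a)\zeta\|^2-\mathcal E(\zeta),\qquad \mathcal E(\zeta)=2\Big(\nu^{-1/3}+\big(\|\zeta\|^2/\nu-1\big)_+\Big)\|\Pi\zeta\|^2 .$$

The substitution $\omega=(I-\varrho S_a)\zeta$ has determinant one. So the likelihood ratio $\mathcal L$, averaged over $a$ and $\zeta$, satisfies

$$\mathcal L\ge\mathbb E_{\omega\sim N(0,I)}\ \frac1J\sum_ae^{-\mathcal E(\zeta_a)},\qquad\zeta_a=(I-\varrho S_a)^{-1}\omega .$$

With probability $1-o(1)$, we have $\|\Pi\omega\|^2\le\nu^{0.02}$ and $\|\omega\|^2\le\nu+\nu^{0.6}$. Also,

$$(I-\Pi)\zeta_a=(I-\Pi)\omega,\qquad \Pi\zeta_a=(I-\varrho S_a)^{-1}\Pi\omega.$$

The factor in Lemma 6 is at most $\nu^{0.1}$. Hence at least $4J/5$ indices have $\|\Pi\zeta_a\|^2\le\nu^{0.22}$, and for them $\mathcal E(\zeta_a)=o(1)$.

Thus $\mathcal L\ge4/5-o(1)$ with $\mathbb P_0$-probability $1-o(1)$. The total variation distance equals $\mathbb E_0(1-\mathcal L)_+$, which proves (b). ∎

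We can now prove the main results.

**Theorem 1.** Assume (H1). With probability at least $1-p$, for every $d$ in the unit ball, Algorithm 1 returns some $d_y$ in the unit ball with

$$\max_{i\le r}|q_i(d_y)-q_i(d)|\le\varepsilon .$$

It uses at most $r(5r+2)\binom{D+r}r$ products and $nD^{O(r)}$ other operations, where

$$D=O\big(\varepsilon^{-1/2}(\ln(n/p)+r\ln(1/\varepsilon))\big).$$

The implied constants are absolute.

*Proof.* By Lemma 3 and a union bound, with probability at least $1-p$ the system (7) is solvable for every attainable $y$. Every $d$ in the ball has $|q_i(d)|\le3/2$, so its values are within $\varepsilon/4$ of an attainable $y$. It therefore suffices to prove $|q_i(d_y)-y_i|\le3\varepsilon/4$ whenever (7) is solvable.

For matrices of norm at most 3, induction on the Chebyshev recurrence gives

$$\|T_D(X)\|\le7^D,\qquad\|T_D(X)-T_D(X')\|\le9^D\|X-X'\| .$$

Let $u$ come from a solution in the final box, and $u'$ from its centre. Then

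$$\|u'-u\|\le3s\,9^D\|G\|_F\,\frac{\delta}{12s\,9^D}\le\frac\delta4\|u\| .$$

The normalized vectors differ by at most $\delta/2$. So all forms in (5) are at most $4\delta$ at the unit vector $(t,w)=u'/\|u'\|$.

The last form gives $t^2\ge0.4$. For $d'=w/t$ we obtain

$$\|d'\|^2\le1+10\delta,\qquad|q_i(d')-y_i|\le\varepsilon/4+40\delta .$$

Scaling $d'$ into the ball moves it by at most $5\delta$ and changes $q_i$ by at most $15\delta$. Since $55\delta=\varepsilon/2$, the required bound follows.

Each $Z_\alpha$ has $5r+2$ columns, so Lemma 4 gives the number of products.

For the other operations we use Renegar's theorem [24, Theorem 1.1]: the solvability of $l$ real polynomial equations and inequalities of degree at most $e\ge2$ in $v$ unknowns can be decided with $(le)^{O(v)}$ arithmetic operations and comparisons. Here $l=O(r)$, $e=2D+2$ and $v=3s$. Each grid point needs $O(rD)$ decisions. As $D\ge\max\{r,\varepsilon^{-1/2}\}$, all decisions together cost $D^{O(r)}$. Forming the polynomials is linear algebra on $D^{O(r)}$ vectors of length $n+1$. ∎

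**Theorem 2.** Assume (H1), and take $r=m+1$ in (4). There is an algorithm that, with probability at least $1-p$, returns an $\varepsilon$-solution of (2) or correctly reports that (2) is infeasible. If the $B_i$ have $\mathrm{nnz}$ nonzero entries in total, it takes $(\mathrm{nnz}+n)D^{O(m)}$ operations. For fixed $m$, the number of products is

$$O\Big(\varepsilon^{-(m+1)/2}\ln^{m+1}\frac n{\varepsilon p}\Big).$$

*Proof.* Apply Algorithm 1 to $q_0,\dots,q_m$. Among the returned points that violate each constraint by at most $\varepsilon$, choose one with least $q_0$. If there is none, report infeasibility. Correctness follows by applying Theorem 1 to a global minimizer, which exists whenever (2) is feasible. ∎

If $m=O(\log n/\log\log n)$, and $1/\varepsilon$ and $\ln(1/p)$ are bounded by powers of $\log n$, then $D^{O(m)}=n^{O(1)}$. The running time is then polynomial.

**Theorem 3.** For every $m\ge1$ there are $c,C,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-C}$. Suppose that a randomized algorithm accesses the $B_i$ only through adaptively chosen products, and finds an $\varepsilon$-solution of every feasible instance of (2)–(3) with probability at least $2/3$. Then in the worst case it uses at least $c\,\varepsilon^{-(m+1)/4}\ln n$ products.

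*Proof.* Let $\nu=n-m$ and $\delta=C_1\sqrt\varepsilon$, where $C_1=C_1(m)$ is large. Choose $J\asymp\delta^{-(m-1)/2}$ unit vectors in the nonnegative orthant of $R^m$ at mutual distances at least $2\sqrt\delta$. They satisfy (10), because $1-2\delta\le\varrho^{-2}$.

For $d=(x,z)\in R^\nu\times R^m$, consider

$$\min\ -\tfrac12\|z\|^2\quad\text{s.t.}\quad\tfrac18x^TY_ix-z_i=0\ \ (i\le m),\qquad\|x\|^2+\|z\|^2\le1 .$$

This instance is feas, since $d=0$ satisfies the constraints. It has the normalization (3) when all $\|Y_i\|\le4$, and one query simulates one product.

The largest feasible $\|z\|$ is the nonnegative root $\varphi(\Lambda)$ of $t=\Lambda(1-t^2)/8$. The function $t-\Lambda(1-t^2)/8$ has derivative at least one for $t\ge0$. So every $\varepsilon$-solution obeys

$$\varphi(\Lambda)^2-2\varepsilon\le\|z\|^2\le\big(\varphi(\Lambda)+\sqrt m\,\varepsilon\big)^2 .$$

The function $\varphi$ is smooth and increasing, with $\varphi(2)>0$ and $\varphi'(2)>0$. For large $C_1$, a threshold on $\|z\|$ therefore separates $\Lambda\le2+\delta^2/8$ from $\Lambda\ge2+\delta^2/4$.

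By Lemma 7(a), the algorithm gives a test between $\mathbb P_0$ and $\mathbb P_1$ that is correct with probability at least $2/3-o(1)$ under each. This requires total variation distance at least $1/3-o(1)$. By Lemma 7(b), the algorithm must use more than

$$J\ln\nu/(800\delta)\asymp\varepsilon^{-(m+1)/4}\ln n$$

products. ∎

**Theorem 4.** Under (H2) and (H3), Algorithm 2 stops after $O(\tau^{-3})$ iterations. With probability at least $1-p$, its last iterate $x$ and radius $\Delta$ satisfy $(1-\mu)\tau/(2L)\le\Delta\le\tau$ and

$$\Phi(x+e)\ge\Phi(x)-(L+2)\,\tau\Delta^2\qquad\text{for all }\|e\|\le\Delta/2. \tag{13}$$

Apart from evaluations and linear algebra with $A_k$, each iteration needs $K$ Hessian-vector products and $nK$ other operations, where

$$K=\big(\tau^{-1}\ln(n/p)\big)^{O(\kappa+1)}.$$

The constant factors depend on $b,\gamma,\kappa,\sigma,\mu,N$ and $\Phi_0-\inf\Phi$, but not on $m$ or $n$. A Hessian-vector product here is a product with a linear combination of the Hessians of $f$ and the $h_i$.

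*Proof.* Accepted steps satisfy $\Phi_{k+1}\le\bar R_k$, so all iterates lie in the initial level set.

Suppose that $\Delta_k\le(1-\mu)\tau/L$ and the algorithm does not stop. Then $Pred_k>\tau\Delta_k^2$. Lemma 5(a) and $\bar R_k\ge\Phi_k$ give

$$\bar R_k-\Phi(x_k+\psi_k(d_k))\ge Pred_k-L\Delta_k^3\ge\mu\,Pred_k ,$$

so the step is accepted. Hence $\Delta_k\ge\underline\Delta:=(1-\mu)\tau/(2L)$ for all $k$.

Each accepted value is at least $\mu\tau\underline\Delta^2$ below the largest of the previous $N+1$ accepted values, counting $\Phi_0$ as the first of these. By induction, the value after $j$ accepted steps is at most

$$\Phi_0-j\mu\tau\underline\Delta^2/(N+1).$$

There are thus $O(\tau^{-3})$ accepted steps. The rejected steps outnumber them by at most $\log_2(\Delta_0/\underline\Delta)$.

To carry out Step 2, note that $\phi_k$ depends on $d$ only through $\kappa+2$ quadratic functions:

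* $\nabla f_k^Td+\frac12d^TW_kd$;
* the $\kappa$ components of $C_k^T(h_k+A_k^Td+\frac12Q_k(d))$;
* $\|(I-C_kC_k^T)(h_k+A_k^Td)\|^2$.

Substitute $d=\Delta_k\hat d$, drop the constant terms, and divide by a constant depending on $b$ and $\gamma$. The resulting functions satisfy (3). An error $\varepsilon$ in each of them changes $\phi_k$ by $O(\sqrt\varepsilon)$. We therefore run Algorithm 1 with $r=\kappa+2$ and with $\varepsilon$ a small constant times $\Delta_k^6$, and select the best returned point, or $d=0$ if none is returned. Theorem 1 gives the stated cost.

The failure probabilities sum to less than $p$. If no call fails, then at termination

$$\min_{\|d\|\le\Delta}\phi_k(d)\ge\Phi_k-\tau\Delta^2-\Delta^3 .$$

Lemma 5(b) and $\Delta\le\tau$ now give (13). ∎

Condition (13) is of the type studied by Cartis, Gould and Toint [25], whose evaluation bounds leave aside the cost of solving the sub-problems. Second-order methods such as [26] rely on a Jacobian of full rank.

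The condition remains informative at degenerate points. For example, let $f=-\|x\|^2$ and let the $h_i$ be quadratic forms. The origin is a Kuhn–Tucker point with $A=0$. For small $\tau$, (13) excludes it whenever the forms have a common nonzero root.

Small values of $\kappa$ are also typical. The $n\times m$ matrices of rank at most $m-2$ form finitely many manifolds of codimension at least $2(n-m+2)$. This exceeds $n$ when $m\le n/2+1$. In that range, if $h\in C^2(R^n)$, then after almost every linear perturbation of $h$ the Jacobian has rank at least $m-1$ everywhere. The bound in (H3) then holds with $\kappa=1$ on each compact set, for some $\gamma>0$.

## 4. Conclusions

A fixed number of nonconvex quadratic constraints does not prevent the approximate global solution of a trust region problem in nearly linear time. Each constraint costs at most a factor of about $\varepsilon^{-1/2}$ in matrix-vector products, and in high dimension a factor of $\varepsilon^{-1/4}$ per constraint is unavoidable. For smooth problems, the full rank assumption can be replaced by a bound on the rank deficiency.

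We have not determined the exact exponent between $(m+1)/4$ and $(m+1)/2$. Our guarantees allow an additive violation of the constraints, and they are stated in exact arithmetic with large constants. A numerically stable version of Step 2 of Algorithm 1 and a practical solver for (7) are the natural next steps.
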